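\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\vci}{\ensuremath{\mathcal{A}^{\text{VCI}}}}
\newcommand{\lc}{\ensuremath{\mathcal{A}^{\text{LC}}}}
\newcommand{\lpa}{\ensuremath{\text{LP}_{(A,k,w)}}\xspace}
\newcommand{\opt}{\ensuremath{\mathrm{OPT}}\xspace}

\title{A One-Pass Rounding Proof for\\ Thiele Rules on Interval Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\emph{Thiele rules}, such as \emph{Proportional Approval Voting}, elect committees from approval ballots and are NP-hard to compute in general. Avramidis, Lassota, Schmidt-Kraepelin, and Vetta recently proved that on the \emph{voter-candidate interval} domain, for non-negative and non-increasing weights that may differ between voters, the standard linear program (LP) has an integral optimal solution that can be found in polynomial time.

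We give a short, self-contained proof of their theorem, with a different algorithm. Scan the candidates from left to right and collect their LP values in a budget. Whenever the budget reaches one, spend one unit on the available candidate whose interval extends farthest to the right. A single invariant shows that, with a random initial budget, no voter loses any score in expectation. The proof needs no total unimodularity, no treatment of dominated candidates, and no reduction to another domain. It also applies to \emph{linearly consistent} profiles.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an approval-based committee election, each voter names the candidates she finds acceptable, and $k$ candidates must be chosen \citep{LS23}. The rules of \citet{Thiele95} give a voter a reward for each of her approved candidates who is elected, with diminishing returns, and maximize the total reward. The best-known example is \emph{proportional approval voting} (PAV). Computing a winning committee is NP-hard for PAV and for most other Thiele rules \citep{SFL16}, which led \citet{EL15} to ask what happens when the ballots have a one-dimensional structure.

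\citet{Peters18} gave an answer for \emph{candidate interval} (CI) elections, where the natural linear program is totally unimodular. For \emph{voter interval} (VI) elections it need not be, and this case was settled only in 2026, independently by \citet{MS26} and by \citet{ALSV26}. The main theorem of the latter paper (their Theorem~2) covers the larger \emph{voter-candidate interval} (VCI) domain. It states that, for non-negative and non-increasing personalized weights, the linear program has an integral optimal solution, and that their algorithm finds one in polynomial time.

Both proofs first work their way back to a totally unimodular program. \citet{ALSV26} take an optimal fractional solution and repeatedly shift mass from dominated candidates to dominating ones, in an order chosen to ensure fast termination. They fix the integral variables and form a residual instance with new weights. This instance is CI by a lemma of \citet{DBWBE25}, so the theorem of \citet{Peters18} applies to it. Finally, they show that the two partial solutions combine without loss. \citet{MS26} prove by uncrossing intervals that the optimal score is concave in $k$. They then run a binary search over a totally unimodular Lagrangian relaxation and interpolate between two committees of the wrong sizes.

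\paragraph{Our Contribution.}
In Section~\ref{sec:main}, we prove the theorem of \citet{ALSV26} by rounding the fractional solution directly. The hypotheses and conclusions are theirs, except that our algorithm takes the place of their algorithm. None of the steps listed above is needed. One pass over the candidates rounds \emph{any} feasible solution, without looking at the weights, and the analysis is an induction with two cases followed by taking an expectation. The proof of integrality relies on no earlier result. The running time relies only on the polynomial-time solvability of linear programs. When the intervals are given, we solve one linear program. When only the ballots are given, we solve $m+1$ of them, where $m$ is the number of candidates; \citet{ALSV26} need only two.

The same procedure recovers two further results of their paper. First, on the VCI domain every optimal extreme point is integral if the weights are positive and non-increasing; they proved this for positive and strictly decreasing weights. Second, in Section~\ref{sec:LC}, both theorems extend to the \emph{linearly consistent} (LC) domain.

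\paragraph{Further Related Work.}
Our procedure combines two classical ideas. The rounds in which it elects someone are those of systematic sampling \citep{Madow49}. The candidate it elects is the one that the textbook greedy algorithm for covering points by intervals would choose. Rounding prefix sums of an LP solution appears in work of \citet{BOR80} on cyclic scheduling, and proving integrality by dependent randomized rounding is a method developed by \citet{BTV99}. Our contribution is the combination of the two ideas and the invariant that shows it to be lossless.

In committee voting, \citet{ABS26} use systematic rounding to decompose fractional committees in structured elections. \citet{PS22} obtain core-stable committees on restricted domains, including LC, by rounding a fractional core committee with a variant of the median rule. For weighted interval stabbing, which corresponds to the Chamberlin--Courant rule on CI elections, \citet{BH26} prove integrality by a perturbation argument. Diminishing returns matter: \citet{AMPR26} show that the problem is NP-hard on VI elections when voters have threshold utilities.

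\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$. An election has voters $[n]$, candidates $[m]$, a committee size $k\in[m]$, and an \emph{approval matrix} $A\in\{0,1\}^{n\times m}$. Voter $i$ approves the set $C_i=\{j \mid A[i][j]=1\}$, and candidate $j$ is supported by the set $N_j=\{i \mid A[i][j]=1\}$. A \emph{committee} is a set of $k$ candidates. For $x\in\mathbb{R}^m$ and $S\subseteq[m]$, let $x(S)=\sum_{j\in S}x_j$.

\paragraph{Restricted Domains.}
A matrix $A$ belongs to the \emph{voter-candidate interval} class $\vci$ if there are real intervals $[L_i,R_i]$ for the voters and $[a_j,b_j]$ for the candidates such that $j\in C_i$ exactly when $[L_i,R_i]$ meets $[a_j,b_j]$. The CI domain is the case in which the candidates' intervals are points, and the VI domain is the case in which the voters' intervals are points.

Number the candidates so that $a_1\le\dots\le a_m$, and let $p_i$ be the number of candidates $j$ with $a_j\le R_i$. Then
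\begin{equation}\label{eq:form}
C_i=\{\,j\in[p_i] \mid b_j\ge L_i\,\}\qquad\text{for every voter } i.
\end{equation}

\paragraph{Thiele Rules.}
Each voter $i$ has rational weights $w^i_1\ge\dots\ge w^i_k\ge0$; for convenience, we put $w^i_{k+1}=0$. Her \emph{score} for a committee $W$ is $\sum_{\ell=1}^{|W\cap C_i|}w^i_\ell$. The score of $W$ is the sum of the voters' scores, and $W$ is \emph{winning} if its score is maximum. For example, PAV has $w^i_\ell=1/\ell$. We call $(A,k,w)$ an \emph{instance}.

\section{A Rounding Algorithm for Generalized Thiele Rules in the Voter-Candidate Interval Domain}\label{sec:main}

\paragraph{The Linear Program.}
We use the same relaxation \lpa as \citet{ALSV26}, which goes back to \citet{Peters18}:
\begin{align*}
\text{maximize}\quad & \sum_{i=1}^n\sum_{\ell=1}^k w^i_\ell\, y^i_\ell\\
\text{subject to}\quad & x([m])=k,\\
& \sum_{\ell=1}^k y^i_\ell=x(C_i) && \forall i\in[n],\\
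& 0\le x_j\le 1,\quad 0\le y^i_\ell\le 1 && \forall j\in[m],\ i\in[n],\ \ell\in[k].
\end{align*}
Let \opt be its optimal value. A committee $W$ yields an integral feasible solution whose value is the score of $W$: take $x$ to be the characteristic vector of $W$, and set $y^i_\ell=1$ exactly when $\ell\le|W\cap C_i|$. So no committee scores more than \opt, and our task is to find one that scores \opt.

\begin{theorem}[\citealp{ALSV26}]\label{thm:main}
Let $(A,k,w)$ be an instance with $A\in\vci$ and non-negative, non-increasing weights. Then \lpa has an integral optimal solution. Such a solution, and hence a winning committee, can be computed from $(A,k,w)$ in deterministic polynomial time.
\end{theorem}

The proof is an analysis of Algorithm~\ref{alg:sweep}. Its choice of $j$ is always possible, because candidate $t$ is still unelected when round $t$ begins.

\begin{algorithm}[ht]
\caption{One-Pass Rounding}\label{alg:sweep}
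\begin{algorithmic}[1]
\Require Candidates numbered as in \eqref{eq:form}, a vector $x\in[0,1]^m$ with $x([m])=k$, an initial budget $\theta\in[0,1)$
\Ensure A committee $W$
\State $W\gets\emptyset$ and $B\gets\theta$
\For{$t=1,\dots,m$}
  \State $B\gets B+x_t$
  \If{$B\ge1$}
    \State Add to $W$ the candidate $j\in[t]\setminus W$ with the largest $b_j$, breaking ties by index
    \State $B\gets B-1$
  \EndIf
\EndFor
\State \Return $W$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(x,y)$ be an optimal solution of \lpa, and run Algorithm~\ref{alg:sweep} with $\theta$ uniform in $[0,1)$. Let $W_t$ and $B_t$ be the values of $W$ and $B$ after $t$ rounds. Then $|W_t|$ and $B_t$ are the integer part and the fractional part of $\theta+x([t])$. In particular, the output $W$ has exactly $k$ members, and each $B_t$ is uniform in $[0,1)$.

\begin{claim}\label{claim:inv}
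For every voter $i$ and all $0\le t\le p_i$, we have $\;|W_t\cap C_i|+B_t\;\ge\;x(C_i\cap[t])$.
\end{claim}

\begin{proof}[Proof of Claim]
\renewcommand{\qedsymbol}{$\blacksquare$}
We use induction on $t$; for $t=0$ the claim says $\theta\ge0$. If round $t$ elects nobody, or elects a member of $C_i$, then the left side grows by exactly $x_t$ and the right side by at most $x_t$. Suppose instead that round $t$ elects some $j\notin C_i$. As $j\le t\le p_i$, equation~\eqref{eq:form} gives $b_j<L_i\le b_{j'}$ for all $j'\in C_i$. By the choice of $j$, all of $C_i\cap[t]$ has already been elected. Hence $|W_t\cap C_i|=|C_i\cap[t]|\ge x(C_i\cap[t])$.
\end{proof}

Fix a voter $i$ and write $x(C_i)=h+\varphi$, where $h$ is an integer and $0\le\varphi<1$. Since $C_i\subseteq[p_i]$, the claim for $t=p_i$ gives
\[
|W\cap C_i|\;\ge\;h+\varphi-B_{p_i}.
\]
Thus the integer $|W\cap C_i|$ is always at least $h$. It is at least $h+1$ whenever $B_{p_i}<\varphi$, which has probability $\varphi$. As the weights are non-negative, the expected score of voter $i$ is at least
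\[
w^i_1+\dots+w^i_h+\varphi\,w^i_{h+1}\;\ge\;\sum_{\ell=1}^k w^i_\ell\,y^i_\ell .
\]
The inequality holds because the weights are non-increasing and the numbers $y^i_\ell\in[0,1]$ sum to $h+\varphi$. Summing over the voters, the expected score of $W$ is at least \opt. No committee scores more, so every committee that is output with positive probability scores \opt. This proves that \lpa has an integral optimal solution.

\smallskip
We turn to computation, using that a rational linear program can be solved in polynomial time \citep{Kha79}. If the intervals are given, we solve \lpa and run Algorithm~\ref{alg:sweep} with $\theta=0$. The output depends on $\theta$ only through the integers $\lfloor\theta+x([t])\rfloor$, which are the same for all sufficiently small $\theta\ge0$. So this committee is output with positive probability and scores \opt.

If only the matrix is given, we use the standard self-reduction. Go through the candidates once, and delete a candidate whenever the linear program on the other remaining candidates is still feasible with value \opt. Deleting columns preserves membership in $\vci$, so by the first part the surviving set $S$ contains a committee $W$ of score \opt. A candidate in $S\setminus W$ would have been deleted at its turn, as $W$ was available without it. Hence $S=W$, and we have solved $m+1$ linear programs.
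\end{proof}

Algorithm~\ref{alg:sweep} need not elect candidate $j$ with probability $x_j$. This freedom is what makes direct rounding possible, as can be seen on the matrix that \citet{ALSV26} use to illustrate the failure of total unimodularity.

\begin{example}
Place three voters at the points $1,2,3$, and give candidates $1,\dots,4$ the intervals $[1,3]$, $[1,1]$, $[2,2]$, $[3,3]$. Let $k=2$ and $x_j=1/2$ for all $j$, so that $x(C_i)=1$ for every voter. A committee without candidate $1$ leaves some voter unrepresented. Therefore any lottery over committees with marginals $x$ does so half of the time. For instance, with $\theta=0$ the budget reaches one in rounds $2$ and $4$, and systematic sampling returns $\{2,4\}$. Algorithm~\ref{alg:sweep} goes back for candidate $1$ in round $2$ and returns $\{1,4\}$, which represents everyone.
\end{example}

The next result is a by-product and plays no role in Theorem~\ref{thm:main}. For strictly decreasing weights, it is Theorem~3 of \citet{ALSV26}, from whose proof we borrow the step of moving mass to a dominating candidate.

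\begin{theorem}\label{thm:extreme}
Let $(A,k,w)$ be an instance with $A\in\vci$ and positive, non-increasing weights. Then every optimal extreme point of \lpa is integral.
\end{theorem}

\begin{proof}
Let $(x,y)$ be an optimal extreme point and let $F=\{j\mid 0<x_j<1\}$. Each voter has at most one fractional $y$-variable, since mass could be moved between two of them in either direction.

We first show that $b_j<b_{j'}$ for all $j<j'$ in $F$. Otherwise, \eqref{eq:form} gives $N_j\supseteq N_{j'}$. If $N_j=N_{j'}$, then mass can be moved between $x_j$ and $x_{j'}$ in either direction, contradicting extremality. If $N_j\supsetneq N_{j'}$, move a small $\varepsilon>0$ from $x_{j'}$ to $x_j$, and raise one $y$-variable of each $i\in N_j\setminus N_{j'}$ by $\varepsilon$. This is possible because $x(C_i)\le k-x_{j'}<k$, and it contradicts optimality. It follows from \eqref{eq:form} that each $C_i\cap F$ is a block of consecutive members of $F$.

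Run Algorithm~\ref{alg:sweep} with uniform $\theta$ on the candidates in $F$ alone, whose total $x(F)$ is an integer. Let $W$ be its output together with all $j$ that have $x_j=1$. Since $b_j$ increases along $F$, a round can elect only its own candidate. So for each block $D$ of consecutive members of $F$, the number $|W\cap D|-x(D)$ is the budget before the block minus the budget after it. It therefore has mean $0$ and lies in $(-1,1)$. Taking $D=\{j\}$ shows that the characteristic vector of $W$ has mean $x$. Taking $D=C_i\cap F$ shows that $\delta_i=|W\cap C_i|-x(C_i)$ has mean $0$ and lies in $(-1,1)$.

If voter $i$ has no fractional $y$-variable, then $\delta_i$ is an integer, so $\delta_i=0$. Otherwise, add $\delta_i$ to her fractional variable. The result is an integer in $(-1,2)$, that is, $0$ or $1$. Together with $W$, this defines a random integral feasible solution with mean $(x,y)$. As $(x,y)$ is an extreme point, it is itself integral.
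\end{proof}

\section{Linearly Consistent Profiles}\label{sec:LC}

A matrix $A$ belongs to the \emph{linearly consistent} class $\lc$ \citep{PS22} if its rows and columns can be numbered so that, whenever $i<i'$ and $j<j'$,
\[
A[i][j']=A[i'][j]=1\quad\Longrightarrow\quad A[i][j]=1 .
\]
\citet{ALSV26} show that this class strictly contains $\vci$ and extend their results to it. Our proofs extend too, by an observation from their description of $\lc$ through interval containment. We include its short proof.

\begin{theorem}\label{thm:LC}
Theorems~\ref{thm:main} and~\ref{thm:extreme} hold, under their respective assumptions on the weights, with $\lc$ in place of $\vci$.
\end{theorem}

\begin{proof}
Section~\ref{sec:main} uses only two properties of the domain: it is closed under deleting columns, and there are numbers $p_i$, $L_i$, $b_j$ satisfying \eqref{eq:form}. The first is clear for $\lc$. For the second, number the rows and columns as above and put
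\[
p_i=\max C_i,\qquad L_i=i,\qquad b_j=\max N_j,
\]
where $\max\emptyset=0$. If $j\in C_i$, then $j\le p_i$ and $i\le b_j$. Conversely, suppose that $j\le p_i$ and $i\le b_j$. Then $A[i][p_i]=A[b_j][j]=1$. This gives $A[i][j]=1$ directly if $j=p_i$ or $i=b_j$, and by linear consistency otherwise.
\end{proof}

\section{Discussion}

On the VCI and LC domains, the absence of an integrality gap comes from a fact that does not involve the weights. Any fractional committee $x$ can be turned into a lottery in which each voter $i$ always has at least $\lfloor x(C_i)\rfloor$ representatives, and has more with probability at least the fractional part of $x(C_i)$. The same lottery serves all non-negative, non-increasing weights at once. It would be interesting to characterize the approval matrices that admit such lotteries for every $x$. Another question is whether the budget invariant can guide a fast combinatorial algorithm that avoids solving a linear program.

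\begin{thebibliography}{99}

\bibitem[Alimi et~al.(2026)]{AMPR26}
M.~Alimi, T.~M\"omke, A.~Popa, and M.~Ruderer.
NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs.
arXiv:2611.04889, 2026.

\bibitem[Avramidis et~al.(2026a)]{ALSV26}
D.~Avramidis, A.~Lassota, U.~Schmidt-Kraepelin, and A.~Vetta.
Computing Thiele rules on interval elections and their generalizations.
arXiv:2605.03067, 2026a.

\bibitem[Avramidis et~al.(2026b)]{ABS26}
D.~Avramidis, M.~de~Berg, and U.~Schmidt-Kraepelin.
Best-of-both worlds proportionality in structured committee elections.
arXiv:2610.28151, 2026b.

\bibitem[Bartholdi et~al.(1980)]{BOR80}
J.~J. Bartholdi, J.~B. Orlin, and H.~D. Ratliff.
Cyclic scheduling via integer programs with circular ones.
\emph{Operations Research}, 28(5):1074--1085, 1980.

\bibitem[Bertsimas et~al.(1999)]{BTV99}
D.~Bertsimas, C.-P. Teo, and R.~Vohra.
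On dependent randomized rounding algorithms.
\emph{Operations Research Letters}, 24:105--114, 1999.

\bibitem[Brank and Ho\v{c}evar(2026)]{BH26}
J.~Brank and T.~Ho\v{c}evar.
Cardinality-constrained interval stabbing problem.
arXiv:2611.34089, 2026.

\bibitem[Dong et~al.(2025)]{DBWBE25}
C.~Dong, M.~Bullinger, T.~W\k{a}s, L.~Birnbaum, and E.~Elkind.
Selecting interlacing committees.
In \emph{Proceedings of AAMAS}, pages 630--638, 2025.

\bibitem[Elkind and Lackner(2015)]{EL15}
E.~Elkind and M.~Lackner.
Structure in dichotomous preferences.
In \emph{Proceedings of IJCAI}, pages 2019--2025, 2015.

\bibitem[Khachiyan(1979)]{Kha79}
L.~Khachiyan.
A polynomial algorithm in linear programming.
\emph{Doklady Akademii Nauk SSSR}, 244:1093--1096, 1979.

\bibitem[Lackner and Skowron(2023)]{LS23}
M.~Lackner and P.~Skowron.
\emph{Multi-Winner Voting with Approval Preferences}.
Springer, 2023.

\bibitem[Madow(1949)]{Madow49}
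W.~G. Madow.
On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics}, 20(3):333--354, 1949.

\bibitem[Manurangsi and Sornat(2026)]{MS26}
P.~Manurangsi and K.~Sornat.
Polynomial-time algorithm for Thiele voting rules with voter interval preferences.
arXiv:2604.05953, 2026.

\bibitem[Peters(2018)]{Peters18}
D.~Peters.
Single-peakedness and total unimodularity: New polynomial-time algorithms for multi-winner elections.
In \emph{Proceedings of AAAI}, pages 1169--1176, 2018.

\bibitem[Pierczy\'nski and Skowron(2022)]{PS22}
G.~Pierczy\'nski and P.~Skowron.
Core-stable committees under restricted domains.
In \emph{Proceedings of WINE}, pages 311--329, 2022.

\bibitem[Skowron et~al.(2016)]{SFL16}
P.~Skowron, P.~Faliszewski, and J.~Lang.
Finding a collective set of items: From proportional multirepresentation to group recommendation.
\emph{Artificial Intelligence}, 241:191--216, 2016.

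\bibitem[Thiele(1895)]{Thiele95}
T.~N. Thiele.
Om flerfoldsvalg.
In \emph{Oversigt over det Kongelige Danske Videnskabernes Selskabs Forhandlinger}, pages 415--441, 1895.

\end{thebibliography}

\end{document}
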